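# A SHORT PROOF OF THE CONVERGENCE OF THE LAGGED DIFFUSIVITY METHOD IN DISCRETE SMOOTHED TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chan and Mulet [3] on the global and linear convergence of the *lagged diffusivity fixed point* iteration for discrete Total Variation denoising with a fixed smoothing parameter $\beta>0$. The contraction factor in that theorem is exactly one minus a Rayleigh quotient, however far the iterate is from the solution. This one formula gives convergence from every starting point, an explicit linear rate from the first step, and the spectral bound of [3] on the asymptotic rate. The proof also covers the more general regularizers of [3], and the generalized Weiszfeld methods considered there when the Hessian at the minimizer is positive definite. Examples show that this last condition cannot be dropped, and that the spectral bound on the contraction factors must be read as an upper limit.

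## 1. Introduction

The Total Variation model of Rudin, Osher and Fatemi [14] removes noise from an image while keeping its edges. Vogel and Oman [15] solve a smoothed version of its Euler–Lagrange equation by freezing the diffusion coefficient at the current iterate, so that each step is a linear problem. This is the *lagged diffusivity fixed point* (FP) algorithm. Early convergence proofs are in [2], [4], [7].

Chan and Mulet [3] identified FP as a generalized Weiszfeld method in the sense of Voss and Eckhardt [16], [17]. They showed that the $n$-th step multiplies the error in the functional by at most an explicit factor $\lambda_n$. They then bounded these factors asymptotically by a number $\Lambda<1$ determined by a preconditioned Hessian. Their proof has two stages. The first obtains convergence from a descent estimate, the vanishing of the steps and a passage to subsequences. The second estimates $\lambda_n$ by expansions near the limit. The later analysis of Chouzenoux and Pesquet [5] has the same two stages.

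Global linear rates can be obtained without the first stage. See Mairal [11] and Lange et al. [10, Proposition 2.10] for majorization methods, [6], [8] for the closely related Kačanov iteration, and [9] for Newton-type methods, where convexity is measured in the norm of the quadratic model. The constants in these results do not give $\Lambda$. Local rates are studied in [1], [7], [12], and the classical tool for them is linearization at the limit [13]. The shortest earlier route known to us therefore joins two independent arguments: a gradient inequality for convergence, and a linearization for the rate. The statements about $\lambda_n$ then need a third.

This paper makes the following contributions.

1. We derive the whole theorem from one identity, (5.3) below, which is the definition of $\lambda_n$ read as Taylor's formula. For FP there is no estimate of steps or gradients, no subsequence, no formula for the Hessian and no linearization of the iteration.
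2. The same identity bounds every $\lambda_n$ for FP by an explicit constant smaller than 1. It uses only two continuous derivatives, whereas the cubic remainders in [3] require more smoothness than is assumed there.
3. We correct two points in the statement of [3, Theorem 6.1]. The assertion "$\lambda_n\le\Lambda$ for large $n$" is false, even for FP, and must read $\limsup\lambda_n\le\Lambda$. For an abstract Weiszfeld method, $\Lambda<1$ requires a positive definite Hessian at the minimizer, which is automatic for FP. Neither correction changes the rates asserted for FP.

The quadratic upper bound of Lemma 4.3 is standard. The comparison point in Lemma 5.1, and the inequality it gives, are those of [3, (6.2)–(6.3)], which follows [16]. The simplification comes from the exact formula (5.2) for the factor. With it, that inequality proves convergence as well as the rate, and both the first stage of [3] and its expansion of $\lambda_n$ become unnecessary.

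Sections 2 and 3 state the denoising problem and its generalization, and section 4 describes the Weiszfeld framework. Sections 5 and 6 prove global and linear convergence. Section 7, which the proof does not use, contains the examples and a comparison with the computations in [3].

## 2. The denoising problem

An image with $N$ pixels is a vector $u\in\mathbb R^N$. Its discrete gradient at pixel $i$ is $\nabla_i u\in\mathbb R^2$, which is linear in $u$. We write $|\cdot|$ or $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite.

Fix $\alpha,\beta>0$ and an observed image $z$, and put $|y|_\beta=\sqrt{|y|^2+\beta}$. The smoothed Total Variation problem is

$$\min_u\ \alpha\sum_i|\nabla_iu|_\beta+\frac12\|u-z\|^2. \tag{2.1}$$

Given $u_n$, the FP algorithm finds $u_{n+1}$ from the linear system

$$\alpha\sum_i\nabla_i^T\left(\frac{\nabla_iu_{n+1}}{|\nabla_iu_n|_\beta}\right)+u_{n+1}=z. \tag{2.2}$$

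## 3. A more general functional

As in [3], we replace the $\nabla_i^T$ by arbitrary $N\times2$ matrices $A_1,\dots,A_m$ and minimize

$$F(u)=\alpha\sum_{i=1}^m\phi(|A_i^Tu|_\beta)+\frac12\|u-z\|^2. \tag{3.1}$$

The following conditions are implied by those of [3].

**HYPOTHESIS 3.1.** *On the interval $(0,\infty)$:*

1. *$\phi$ is $C^2$, nondecreasing and convex.*
2. *$\psi(s)=\phi(\sqrt s)$ is concave.*

Put $s_i(u)=|A_i^Tu|^2+\beta$. The diffusivity $\phi'(|A_i^Tu|_\beta)/|A_i^Tu|_\beta$ equals $2\psi'(s_i(u))$, so the FP iteration for (3.1) is

$$C(u_n)u_{n+1}=z,\qquad C(u)=I+2\alpha\sum_i\psi'(s_i(u))A_iA_i^T. \tag{3.2}$$

For $\phi(x)=x$ and $A_i^T=\nabla_i$ this is (2.2). Let

$$L=1+2\alpha\psi'(\beta)\Big\|\sum_iA_iA_i^T\Big\|.$$

**LEMMA 3.2.** *Under Hypothesis 3.1:*

1. *$F$ is $C^2$, and $F''(u)\succeq I$ for all $u$.*
2. *$C$ is continuous, and $I\preceq C(u)\preceq LI$ for all $u$.*

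*Proof.* The function $|A_i^Tu|_\beta$ is the length of the vector $(A_i^Tu,\sqrt\beta)$, which is affine in $u$ and never zero. It is therefore smooth and convex, and its composition with $\phi$ is $C^2$ and convex. This gives 1. For 2, note that $\psi'$ is continuous, nonnegative and nonincreasing, and that $s_i\ge\beta$. □

## 4. The Weiszfeld framework

We now let $F$ be any function on $\mathbb R^N$, and $C(u)$ any family of $N\times N$ matrices, satisfying the next two hypotheses.

**HYPOTHESIS 4.1.** *$F$ is $C^2$, strictly convex and coercive.*

Such a function has a unique minimizer $u^*$, and $F'(u^*)=0$.

**HYPOTHESIS 4.2.**

1. *$C(u)$ is symmetric, positive definite and continuous in $u$.*
2. *For all $u$ and $v$,*
$$F(v)\le G(v,u):=F(u)+(v-u)^TF'(u)+\tfrac12(v-u)^TC(u)(v-u).$$

The *generalized Weiszfeld method* is the iteration

$$u_{n+1}=\operatorname*{argmin}_vG(v,u_n)=u_n-C(u_n)^{-1}F'(u_n). \tag{4.1}$$

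**LEMMA 4.3.** *Under Hypothesis 3.1, the functional (3.1) and the matrices in (3.2) satisfy Hypotheses 4.1 and 4.2, and the iterations (3.2) and (4.1) coincide.*

*Proof.* Lemma 3.2 gives Hypothesis 4.1 and part 1 of Hypothesis 4.2. Fix $u$, and replace $\psi$ in each term of $F$ by its tangent line at $s_i(u)$:

$$Q(v)=\alpha\sum_i\Big[\psi(s_i(u))+\psi'(s_i(u))\big(s_i(v)-s_i(u)\big)\Big]+\frac12\|v-z\|^2.$$

By concavity $Q\ge F$, with equality at $u$, and hence $Q'(u)=F'(u)$. Also, $Q$ is quadratic with $Q'(v)=C(u)v-z$. Thus $Q=G(\cdot,u)$, and its minimizer solves $C(u)v=z$. □

## 5. Global convergence

Write $E(u)=F(u)-F(u^*)$. For $u\ne u^*$ and $d=u^*-u$, the contraction factor of [3] is

$$\lambda(u)=\frac{G(u^*,u)-F(u^*)}{\frac12d^TC(u)d}. \tag{5.1}$$

**LEMMA 5.1.** *Assume Hypotheses 4.1 and 4.2. Let $u\ne u^*$, and let $u^+$ minimize $G(\cdot,u)$.*

1. *We have $0\le\lambda(u)<1$, and for some $\xi$ on the segment from $u$ to $u^*$,*
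$$1-\lambda(u)=\frac{d^TF''(\xi)d}{d^TC(u)d}. \tag{5.2}$$
2. *$E(u^+)\le\lambda(u)E(u)$.*

*Proof.* Since $G\ge F$, we have $\lambda(u)\ge0$. With $t=1-\lambda(u)$, definition (5.1) reads

$$F(u^*)-F(u)=d^TF'(u)+\frac t2\,d^TC(u)d. \tag{5.3}$$

The last term is therefore the remainder of the first order Taylor formula at $u$. It is positive by strict convexity, and its Lagrange form is $\frac12d^TF''(\xi)d$. This proves 1.

The right side of (5.3), multiplied by $t$, is $G(u+td,u)-F(u)$. Hence

$$F(u^+)\le G(u^+,u)\le G(u+td,u)=F(u)-tE(u),$$

which is 2. □

If an iterate equals $u^*$, so do all later ones, and the method has terminated. Statements about asymptotic rates will always exclude this case. We write $E_n=E(u_n)$ and $\lambda_n=\lambda(u_n)$.

**COROLLARY 5.2.** *Let $u_0$ be arbitrary.*

1. *Under Hypothesis 3.1, the FP iterates (3.2) satisfy*
$$\tfrac12\|u_n-u^*\|^2\le E_n\le(1-1/L)^nE_0\qquad\text{for all } n\ge0.$$
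2. *Under Hypotheses 4.1 and 4.2, the iterates (4.1) converge to $u^*$.*

*Proof.* 1. Since $F''\succeq I$ and $C\preceq LI$, the quotient (5.2) is at least $1/L$. So $\lambda(u)\le1-1/L$ for every $u\ne u^*$, which gives the second inequality. The first follows from $F''\succeq I$ and $F'(u^*)=0$.

2. This part is needed only for methods other than FP. By Lemma 5.1, $E_n$ is nonincreasing. Given $\varepsilon>0$, the positive continuous function $(1-\lambda)E$ is at least some $\delta>0$ on the compact set $\{u:E(u)\le E_0,\ \|u-u^*\|\ge\varepsilon\}$. Each step taken from this set lowers $E$ by at least $\delta$, so only finitely many iterates lie in it. □

## 6. Linear convergence

For $B$ symmetric and $C$ symmetric positive definite, Rayleigh's principle states that

$$\lambda_{\min}(C^{-1}B)=\min_{\|d\|=1}\frac{d^TBd}{d^TCd}. \tag{6.1}$$

In particular, this number depends continuously on $B$ and $C$. Put

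$$\Lambda=1-\lambda_{\min}\big(C(u^*)^{-1}F''(u^*)\big).$$

**THEOREM 6.1** (Chan and Mulet). *Assume Hypotheses 4.1 and 4.2, and let $F''(u^*)$ be positive definite. All of these conditions hold for FP under Hypothesis 3.1. Then $u_n\to u^*$ for every $u_0$, and unless the iteration terminates:*

1. *$F(u_{n+1})-F(u^*)\le\lambda_n\big(F(u_n)-F(u^*)\big)$ and $0\le\lambda_n<1$ for all $n$.*
2. *$\limsup_n\lambda_n\le\Lambda<1$. Thus $F(u_n)$ converges linearly with rate at most $\Lambda$.*
3. *$\limsup_n\|u_n-u^*\|^{1/n}\le\sqrt\Lambda$. Thus $u_n$ converges r-linearly with rate at most $\sqrt\Lambda$.*

*Proof.* Lemmas 3.2 and 4.3 verify the conditions for FP. Convergence and statement 1 are Corollary 5.2 and Lemma 5.1.

By (5.2) and (6.1), there are points $\xi_n$ between $u_n$ and $u^*$ such that

$$1-\lambda_n\ \ge\ \lambda_{\min}\big(C(u_n)^{-1}F''(\xi_n)\big)\ \longrightarrow\ 1-\Lambda>0.$$

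This is statement 2.

Statements 1 and 2 give $\limsup E_n^{1/n}\le\Lambda$. On a ball about $u^*$ we have $F''\succeq cI$ for some $c>0$. Hence $\frac c2\|u_n-u^*\|^2\le E_n$ for large $n$, and statement 3 follows. □

## 7. Examples and observed rates

The two examples below show that the corrections described in the introduction are necessary.

**EXAMPLE 7.1** (FP can have $\lambda_n>\Lambda$ for every $n$). In (3.1) take $N=m=1$, $A_1=(1,0)$, $\phi(x)=x$, $\alpha=2$, $\beta=3$ and $z=2$. With $r=\sqrt{u^2+3}$,

$$F(u)=2r+\tfrac12(u-2)^2,\qquad C(u)=1+\frac2r,\qquad u^+=\frac{2r}{r+2}.$$

Here $u^*=1$, $F''(1)=7/4$ and $C(1)=2$, so $\Lambda=1/8$. The iteration maps $(1,2]$ into itself. Since $G(1,u)-F(1)=(r-2)^2/r$ and $r^2-4=u^2-1$,

$$\lambda(u)=\frac{2(u+1)^2}{(r+2)^3}.$$

This expression equals $1/8$ at $u=1$. On $[1,2]$ its logarithmic derivative is

$$\frac2{u+1}-\frac{3u}{r(r+2)}\ \ge\ \frac23-\frac3{2\sqrt7}>0.$$

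Starting from $u_0=z$, we therefore have $\lambda_n>\Lambda$ for all $n$.

**EXAMPLE 7.2** (Strict convexity does not give a linear rate). The function $F(u)=\sqrt{1+u^4}$ on $\mathbb R$ has

$$F''(u)=\frac{6u^2+2u^6}{(1+u^4)^{3/2}}\in[0,6],$$

which vanishes only at $u^*=0$. Hypotheses 4.1 and 4.2 hold with $C\equiv6$, and $\Lambda=1$. For $u_0\ne0$ the iterates are nonzero and tend to 0, so

$$\frac{u_{n+1}}{u_n}=1-\frac{u_n^2}{3\sqrt{1+u_n^4}}\longrightarrow1.$$

Despite Example 7.1, the inequality $E_{n+1}\le\Lambda E_n$ used in [3] does hold for large $n$ whenever $\Lambda>0$. This follows from the classical linearization at the limit [13], which sharpens the asymptotic rate once convergence is known. We include the argument for completeness.

**PROPOSITION 7.3.** *Under the assumptions of Theorem 6.1, and unless the iteration terminates, $\limsup_nE_{n+1}/E_n\le\Lambda^2$.*

*Proof.* Put $H=F''(u^*)$, $M=I-C(u^*)^{-1}H$ and $e_n=u_n-u^*$. The function $G(\cdot,u^*)-F$ has a minimum at $u^*$, so $H\preceq C(u^*)$, and the eigenvalues of $M$ lie in $[0,\Lambda]$. Since $HM$ is symmetric, $\|Mx\|_H\le\Lambda\|x\|_H$, where $\|x\|_H^2=x^THx$.

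By (4.1), $e_{n+1}=Me_n+o(\|e_n\|)$, and hence $\|e_{n+1}\|_H\le(\Lambda+o(1))\|e_n\|_H$. The claim follows because $E_n=(\frac12+o(1))\|e_n\|_H^2$. □

This agrees with [3, Table 7.1]. For the smallest $\beta$ in that table, $\Lambda=0.9511467$, so $\Lambda^2\approx0.9047$, and the measured rate is $0.904$. All results here are for fixed $\beta>0$, and we make no claim about the limit $\beta\to0$.

## REFERENCES

[1] M. Allain, J. Idier, and Y. Goussard. On global and local convergence of half-quadratic algorithms. *IEEE Trans. Image Process.*, 15:1130–1142, 2006.

[2] A. Chambolle and P.-L. Lions. Image recovery via total variation minimization and related problems. *Numer. Math.*, 76:167–188, 1997.

[3] T. F. Chan and P. Mulet. On the convergence of the lagged diffusivity fixed point method in total variation image restoration. UCLA CAM Report 97-46, 1997. Journal version: *SIAM J. Numer. Anal.*, 36:354–367, 1999. Our numbering and comments refer to the report.

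[4] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud. Deterministic edge-preserving regularization in computed imaging. *IEEE Trans. Image Process.*, 6:298–311, 1997.

[5] E. Chouzenoux and J.-C. Pesquet. Convergence rate analysis of the majorize-minimize subspace algorithm – extended version. arXiv:1603.07301, 2016.

[6] L. Diening, M. Fornasier, R. Tomasi, and M. Wank. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numer. Math.*, 145:1–34, 2020.

[7] D. C. Dobson and C. R. Vogel. Convergence of an iterative method for total variation denoising. *SIAM J. Numer. Anal.*, 34:1779–1791, 1997.

[8] P. Heid and E. Süli. On the convergence rate of the Kačanov scheme for shear-thinning fluids. arXiv:2101.01398, 2021.

[9] S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

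[10] K. Lange, J.-H. Won, A. Landeros, and H. Zhou. Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805, 2021.

[11] J. Mairal. Optimization with first-order surrogate functions. In *Proc. ICML*, 2013. arXiv:1305.3120.

[12] M. Nikolova and M. K. Ng. Analysis of half-quadratic minimization methods for signal and image recovery. *SIAM J. Sci. Comput.*, 27:937–966, 2005.

[13] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[14] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[15] C. R. Vogel and M. E. Oman. Iterative methods for total variation denoising. *SIAM J. Sci. Comput.*, 17:227–238, 1996.

[16] H. Voss and U. Eckhardt. Linear convergence of generalized Weiszfeld's method. *Computing*, 25:243–251, 1980. Cited as described in [3].

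[17] E. Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Math. J.*, 43:355–386, 1937.
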